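# A conservation law lets gradient descent globally solve worst-case single-site physical design problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical design problems with bi-affine constraints are non-convex, and their costs have poles at the resonances of the system. Existing global guarantees for gradient descent require stable physics and a non-resonant trajectory. In this paper, I ask what gradient descent does to volumes in design space. When each parameter acts on a single site, the gradient flow of the overlap turns out to conserve volume weighted by the squared determinant of the system. Allowing parameters to pass through infinity, I deduce that (i) gradient descent solves every such problem from almost every initial design, (ii) the gradient flow does so in polynomial time after a small random perturbation of the source and overlap vectors, and (iii) a stochastically rounded gradient descent does so in polynomially many steps in the worst case. No stability or non-resonance assumption is needed. With two sites per parameter, robust traps appear.

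## I. Introduction

Gradient methods are the standard tool of photonic inverse design and related fields [1]. The underlying problems are non-convex, so the quality of a design is usually assessed afterwards, by comparison with a convex relaxation [2, 3]. Such comparisons do not explain why local optimization works.

The closest earlier work is that of Trivedi [4]. He proved that gradient descent reaches a global optimum in polynomially many steps under scaling conditions on the inverse physics matrix and the initial gradient, which two random ensembles satisfy on average. He assumes that the trajectory is non-resonant, or derives this from stronger hypotheses, and asks for weaker conditions under which resonances are avoided. Recent results on learning in linear circuits are local and assume coercivity [5]. General non-convex theory does not close the gap. Randomly initialized gradient methods avoid strict saddles [6] and certain degenerate ones [7], but may take exponential time to pass them [8]. The polynomial bounds for perturbed gradient descent [9] need global smoothness, which poles rule out.

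In this paper, I follow a whole volume of initial designs instead of a single trajectory. Descent normally compresses volume. For the problems of Ref. [4] with one site per parameter, which include both of its ensembles, I show that a change of time makes the descent incompressible. A set of trajectories of positive volume therefore cannot end at a saddle, however degenerate, or at a resonance. Quantitative forms of this argument give smoothed and worst-case polynomial bounds. To my knowledge, these are the first global guarantees for gradient methods on these problems that allow an arbitrary physics matrix.

Several ingredients come from elsewhere. That a response is a fractional linear function of each tunable element is Bode's bilinear theorem [10]. Harmonicity of multilinear losses has been used to exclude local minima [11]. The conserved field below has the form of a quantum probability current, and its use parallels the proof that Bohmian trajectories avoid nodes [12].

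## II. Notation

I write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for Euclidean and operator norms, and $\odot$ for the entrywise product. The submatrix of $A$ with rows $Y$ and columns $X$ is $A_{YX}$, and $\operatorname{adj}$ is the adjugate. The symbol $\operatorname{vol}$ denotes Lebesgue measure on $\mathbb R^m$, or the uniform probability measure on $\mathbb T^m=(\mathbb R/\pi\mathbb Z)^m$.

Throughout, $f:\mathbb R\to\mathbb R$ is $\mu$-strongly convex with an $L$-Lipschitz derivative. Its minimizer is $s^*$, and $f^*=f(s^*)$. I use the standard inequalities
$$2\mu\,(f(s)-f^*)\le f'(s)^2,\qquad f(s)-f^*\le \tfrac L2(s-s^*)^2. \tag{1}$$

## III. Summary of results

The model is that of Ref. [4], with a restriction on the selection matrix.

**Definition 1.** A *physical design problem* consists of $f$, a physics matrix $A\in\mathbb R^{n\times n}$, a selection matrix $B\in\mathbb R^{n\times m}$, and source and overlap vectors $b,c\in\mathbb R^n$. The state, adjoint state and overlap of a design $\theta\in\mathbb R^m$ are
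$$x=(A+\operatorname{diag}(B\theta))^{-1}b,\qquad y=(A+\operatorname{diag}(B\theta))^{-\mathrm T}c,\qquad F=c^{\mathrm T}x.$$
The goal is to minimize $C=f\circ F$. The problem is *single-site* if each column of $B$ has at most one nonzero entry. I always assume that $F$ is defined somewhere and is not constant.

For $B=I_n$, one has $\nabla_\theta F=-x\odot y$. In general, put
$$Q=\det(A+\operatorname{diag}(B\theta)),\qquad P=(F-s^*)\,Q.$$
In a single-site problem, $\theta_j$ occurs in at most one matrix entry. By Cramer's rule, $P$ and $Q$ are then polynomials of degree at most one in each $\theta_j$.

The limits $\theta_j\to\pm\infty$ describe the same device, in which the field vanishes at the corresponding site. It is natural to join them.

**Definition 2.** The *phase variables* $\omega\in\mathbb T^m$ are given by $\theta_j=\tan\omega_j$. In these variables, $P$ and $Q$ denote the polynomials above multiplied by $\prod_j\cos\omega_j$. They are linear in each pair $(\cos\omega_j,\sin\omega_j)$, and are defined on $\mathbb T^m$ up to a common sign.

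I write $z$ for either $\theta$ or $\omega$, and take gradients in the variables in use. A design is a *pole* if $Q=0$. It is *optimal* if $Q\ne0$ and $P=0$, so that $C=f^*$. An optimal phase design may have infinite parameters, in which case nearby finite designs have costs arbitrarily close to $f^*$.

The central observation is the following.

**Lemma 1 (Conservation law).** *For a single-site problem, in either set of variables, let*
$$J:=Q\nabla P-P\nabla Q=Q^2\nabla F.$$
*Then $J_j$ does not depend on $z_j$. In particular, $\operatorname{div}(Q^2\nabla F)=0$.*

Indeed, $\partial_jJ_j=Q\,\partial_j^2P-P\,\partial_j^2Q$. In the original variables $\partial_j^2$ annihilates both $P$ and $Q$, and in phase variables it multiplies both by $-1$.

The first consequence requires nothing of $A$, $b$ or $c$.

**Theorem 1.** *For every single-site problem and almost every initial design, the gradient flow $\dot z=-\nabla C$ exists for all $t\geq0$, so it never reaches a pole. Moreover:*

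*(a) In phase variables, it converges to an optimal design, and $C-f^*$ decays exponentially.*

*(b) In the original variables, either the same holds or $\|\theta(t)\|\to\infty$.*

*In the convergent cases, $x$ and $y$ stay bounded. Gradient descent from the same initial design, with any sufficiently small constant step size, then also converges linearly to an optimal design.*

Divergence does occur. For $A=B=I_n$ and $b=c$, the overlap is $\sum_jb_j^2/(1+\theta_j)$. If $s^*<0$ and all $\theta_j>-1$ initially, the parameters never decrease and the overlap stays positive. For generic $b$ and $c$, a vanishing overlap is the only obstruction.

**Theorem 2.** *Let $B=I_n$ and let $A$ be arbitrary. For almost every $(b,c)$ and almost every $\theta(0)$, the flow in the original variables either converges to an optimal design or satisfies $F(\theta(t))\to0$. In particular, it converges to an optimal design if $s^*F(\theta(0))>0$.*

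I next turn to rates. One hypothesis of Ref. [4] is that the initial gradient is large. If this holds for an overwhelming fraction of initial designs, the conservation law propagates it along the entire trajectory.

**Theorem 3.** *Consider a single-site problem in phase variables. For $0<\kappa\le1$, put*
$$\Lambda=1+\frac{\max|P|}{\max|Q|},\qquad Z_\kappa=\{\omega:Q\neq0,\ \|\nabla F\|\le2\kappa\}.$$
*Outside a set of initial designs of volume at most $2^{-m}+2^{15m}\Lambda^2\kappa^{-2}\operatorname{vol}(Z_\kappa)$, the gradient flow satisfies, for all $t\ge0$,*
$$\|\nabla F(\omega(t))\|>\kappa,\qquad C(\omega(t))-f^*\le2^{8m}L\Lambda^2e^{-2\mu\kappa^2t}. \tag{2}$$

The exponential prefactor is affordable because a small gradient requires $m$ simultaneous coincidences. This leads to a smoothed bound in the sense of Ref. [13]. The physics matrix is not perturbed, and may be sparse, symmetric or singular.

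**Problem 1.** Let $n\ge8$, $B=I_n$ and $R\ge2$. Take any $A,\bar b,\bar c,f$ for which $1+\|A\|$, $\|\bar b\|$, $\|\bar c\|$ and $|s^*|$ are at most $R$. Obtain $b,c$ by adding independent $\mathcal N(0,\sigma^2)$ variables to the entries of $\bar b,\bar c$, where $1/R\le\sigma\le1$.

**Proposition 1.** *In Problem 1, start the gradient flow in phase variables from a uniformly random design. With probability at least $1-3\cdot2^{-n}$, for every $\varepsilon>0$ one has $C(\omega(t))-f^*\le\varepsilon$ whenever*
$$t\ge\frac{(8R)^{48}}{2\mu}\Big(4n\log(4R)+\log\frac L\varepsilon\Big).$$

The perturbation can be dropped if the algorithm rounds its steps at random, in the spirit of gradient quantization [14].

**Algorithm 1 (Rounded gradient descent).** Choose a number $N$ of phase levels and put $h=\pi/N$. Draw $\omega$ uniformly from $\mathbb T^m$, and repeat:

1. Compute $g=\nabla C(\omega)$. Declare failure if $g$ is zero or undefined.
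2. Draw $j$ with probability $|g_j|/\|g\|_1$, and put $\omega'=\omega-h\operatorname{sgn}(g_j)e_j$.
3. If the segment from $\omega$ to $\omega'$ contains an optimal design, return it. Otherwise, replace $\omega$ by $\omega'$.

The mean of $\omega'-\omega$ is the normalized gradient step $-hg/\|g\|_1$. By the Sherman–Morrison formula, step 3 costs one additional linear solve.

**Theorem 4.** *For every single-site problem, Algorithm 1 almost surely never fails, never crosses a pole, and lowers the cost at every step. For $0<\delta<1$, with probability at least $1-\delta$ it returns an optimal design within*
$$\big\lceil(N+1)^2\big(m+\log(1/\delta)\big)\big\rceil$$
*steps.*

This bound is independent of $A$, $b$, $c$, $f$ and $n$. Like the results of Ref. [4], it concerns the behaviour of gradient dynamics: the unconstrained problem itself can also be solved by sweeping one suitable parameter through its whole range.

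Finally, the single-site hypothesis cannot be relaxed to two sites.

**Proposition 2.** *There is a problem with $n=4$, $m=2$ and two sites per parameter that has a nondegenerate, non-global local minimum. This persists under small perturbations of $(A,b,c)$.*

Theorems 1 and 2 are proved in Secs. IV A and IV B, Theorem 3 and Proposition 1 in Sec. IV C, Theorem 4 in Sec. IV D, and Proposition 2 in Sec. IV E.

## IV. Detailed proofs

### A. Convergence for every physical system

None of $P$, $Q$, $J$ vanishes identically, so their zero sets are null. On the open set $U=\{PQ\ne0\}$, define $V=-\operatorname{sgn}(PQ)J$. By Lemma 1, the local flow $\Psi_t$ of $V$ preserves volume. Since $f'(F)$ has the sign of $P/Q$,
$$-\nabla C=\frac{|f'(F)|}{Q^2}\,V\quad\text{on }U. \tag{3}$$
Thus the two fields have the same oriented orbits in $U$. Along any orbit with $J\neq0$, the error $D=|P/Q|$ strictly decreases.

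**Lemma 2.** *For almost every $z\in U$, the forward orbit of $V$ either tends to infinity or ends at an optimal design $z^*$ with $\nabla F(z^*)\ne0$. On the torus, only the second case occurs.*

*Proof.* Assume $J(z)\neq0$. Suppose first that the orbit exists in $U$ only for a finite time. It is an orbit of one of the globally smooth fields $\pm J$. So it either tends to infinity or reaches a point $z^*$ where $PQ=0$. In the latter case $J(z^*)\ne0$, because an equilibrium cannot be reached in finite time. Since $D$ is bounded along the orbit, $Q(z^*)=0$ would force $P(z^*)=0$ and hence $J(z^*)=0$. Therefore $z^*$ is optimal and $\nabla F(z^*)\neq0$.

Now let $W$ be the set of $z$ with $J(z)\neq 0$ whose orbits stay in $U$ for all time. It is covered by the countably many sets
$$W_r=\{z\in W: D(\Psi_1z)<r\le D(z)\},\qquad r\in\mathbb Q.$$
Since $D$ decreases, $\Psi_kW_r$ is disjoint from $W_r$ for every integer $k\ge1$. By injectivity, for each $u\in[0,1)$ the sets $\Psi_{k+u}W_r$, $k\ge0$, are pairwise disjoint. For a compact set $K$, volume preservation gives
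$$\int_{W_r}\int_0^\infty\mathbf 1_K(\Psi_tz)\,dt\,dz=\int_0^1\sum_{k\ge0}\operatorname{vol}(K\cap\Psi_{k+u}W_r)\,du\le\operatorname{vol}(K).$$
So almost every orbit starting in $W$ spends only a finite time in each compact set. On the torus, this means that $W$ is null. On $\mathbb R^m$, such an orbit tends to infinity, because $V$ is bounded on bounded sets. $\square$

**Theorem 1 (Restated).** *For almost every initial design, the flow exists for all time. Either it converges exponentially to an optimal design with bounded fields, as does gradient descent with small steps, or the variables are the original ones and $\|\theta(t)\|\to\infty$.*

*Proof.* By (3), the flow traverses the orbit described in Lemma 2. If that orbit tends to infinity, the traversal takes infinite time, since
$$\|\theta(t)-\theta(0)\|^2\le t\int_0^t\|\dot\theta\|^2\le t\,\big(C(\theta(0))-f^*\big).$$

Otherwise, the closure of the orbit is a compact arc ending at $z^*$. On a neighbourhood of this arc, $Q\ne0$ and $\|\nabla F\|\ge a$ for some $a>0$. Hence $x$ and $y$ are bounded on the arc, and (1) gives
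$$\|\nabla C\|^2\ge2\mu a^2(C-f^*). \tag{4}$$
So the flow exists for all time and tends to $z^*$, and $C-f^*$ decays exponentially.

For gradient descent, take a ball around $z^*$ on which (4) holds and $\nabla C$ is $\ell$-Lipschitz. Let $\Delta_k=C(z_k)-f^*$. A step of size $\eta\le1/\ell$ within the ball lowers $C$ by at least $\eta\|\nabla C\|^2/2$. Therefore
$$\Delta_{k+1}\le(1-\eta\mu a^2)\Delta_k,\qquad \|z_{k+1}-z_k\|\le\frac{4}{a\sqrt{2\mu}}\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big).$$
The second bound telescopes. So there is a neighbourhood of $z^*$, independent of $\eta$, from which the iterates stay in the ball and converge linearly to an optimal design. The flow enters this neighbourhood in finite time. By the convergence of Euler's method on finite time intervals, so does gradient descent for all small $\eta$. $\square$

### B. Analysis of divergent trajectories

Here $B=I_n$. I first describe the points at which a trajectory could stall.

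**Lemma 3.** *Fix $A$. For almost every $(b,c)$, the following holds for all disjoint $X,Y\subseteq[n]$ with $S=X\cup Y\ne\emptyset$ and*
$$b_Y\in\operatorname{range}(A_{YX}),\qquad c_X\in\operatorname{range}(A_{YX}^{\mathrm T}). \tag{5}$$

*(a) The matrix $A_{YX}$ is square and invertible. The vectors $\bar x_X=A_{YX}^{-1}b_Y$ and $\bar y_Y=A_{YX}^{-\mathrm T}c_X$ have no zero entries.*

*(b) Extend $\bar x,\bar y$ by zeros, and put $r=b-A\bar x$ and $r'=c-A^{\mathrm T}\bar y$. Then $r_jr_j'\ne0$ for $j\notin S$.*

*(c) Put $\bar\theta_j=r_j/\bar x_j$ for $j\in X$ and $\bar\theta_j=r_j'/\bar y_j$ for $j\in Y$. Then $\bar M=A_{SS}+\operatorname{diag}(\bar\theta)$ is invertible, and $\bar\theta$ is a nondegenerate saddle of*
$$F_S(\theta_S)=c_S^{\mathrm T}(A_{SS}+\operatorname{diag}(\theta_S))^{-1}b_S.$$

*Proof.* There are finitely many pairs $X,Y$, so fix one. Unless $A_{YX}$ is square and invertible, one of the ranges in (5) is a proper subspace, and (5) fails almost everywhere. The rest of (a), and (b), exclude finitely many hyperplanes. For fixed $(b_Y,c_X)$, the map $(b_X,c_Y)\mapsto\bar\theta$ is an affine bijection. Since $\det\bar M$ is a nonzero polynomial in $\bar\theta$, it is nonzero almost everywhere.

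By construction, $\bar M\bar x_S=b_S$ and $\bar M^{\mathrm T}\bar y_S=c_S$. Hence $\nabla F_S(\bar\theta)=-\bar x_S\odot\bar y_S=0$. With $G=\bar M^{-1}$, the Hessian has entries $\bar y_iG_{ij}\bar x_j+\bar y_jG_{ji}\bar x_i$. In block form it is
$$\begin{pmatrix}0&H^{\mathrm T}\\H&0\end{pmatrix},\qquad H=\operatorname{diag}(\bar y_Y)\,G_{YX}\operatorname{diag}(\bar x_X).$$
Suppose that $v$ is supported on $X$ and $(Gv)_Y=0$. The rows $Y$ of $\bar MGv=v$ read $A_{YX}(Gv)_X=0$, so $v=0$. Thus $H$ is invertible, and the Hessian is nonsingular with eigenvalues of both signs. $\square$

If $n$ is even and all minors of $A$ are nonzero, the pairs with $S=[n]$ give $\binom n{n/2}$ distinct saddles of $F$. Proposition 1 holds in spite of them.

I also use the center-stable manifold theorem [15, Theorem III.7]. Suppose that the linearization of a smooth vector field at a zero has an eigenvalue with positive real part. Then the forward orbits that remain sufficiently close to that zero all lie in one $C^1$ submanifold of positive codimension.

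**Theorem 2 (Restated).** *For every $A$ and almost every $(b,c)$ and $\theta(0)$, the flow converges to an optimal design or $F\to0$. The former holds if $s^*F(\theta(0))>0$.*

*Proof.* Fix $(b,c)$ as in Lemma 3. The overlap moves monotonically from its initial value towards $s^*$, so it converges, and the last assertion follows from the first. By Theorem 1, it suffices to show that trajectories with $\|\theta\|\to\infty$ and $\lim F\ne0$ start in a null set.

Along such a trajectory, $|\dot F|=\|\nabla F\|\,\|\dot\theta\|$. If $\|\theta\|\,\|\nabla F\|\ge a>0$ at all late times, then $|\dot F|\ge a\frac{d}{dt}\log\|\theta\|$, which contradicts the convergence of $F$. So along some sequence of times tending to infinity,
$$x_jy_j\to0\quad\text{and}\quad\theta_jx_jy_j\to0\qquad\text{for all }j.$$
Pass to a subsequence along which every $|x_j|$ and $|y_j|$ converges in $[0,\infty]$. The sets $X=\{j:\lim|x_j|>0\}$ and $Y=\{j:\lim|y_j|>0\}$ are disjoint. Also $X\neq\emptyset$, because $\lim F\ne0$.

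For $j\in Y$ we have $\theta_jx_j\to0$, so the state equation gives $A_{YX}x_X\to b_Y$. Similarly, $A_{YX}^{\mathrm T}y_Y\to c_X$. Hence (5) holds, and Lemma 3 gives $x\to\bar x$ and $y\to\bar y$. The two equations now yield $\theta_jx_j\to r_j$ and $\theta_jy_j\to r'_j$ for all $j$. Consequently $\theta_S\to\bar\theta$, and $u_j:=1/\theta_j\to0$ for $j\notin S$.

Use the coordinates $\zeta=(\theta_S,u)$, and let $\bar\zeta=(\bar\theta,0)$. The polynomial $Q\prod_{j\notin S}u_j$ equals $\det\bar M\ne0$ at $\bar\zeta$. So $F$ is analytic near $\bar\zeta$, and it restricts to $F_S$ on $u=0$. Moreover, $\partial_{u_j}F=\theta_j^2x_jy_j$ takes the value $r_jr'_j\ne0$ at $\bar\zeta$. By Lemma 3(c), $\bar\zeta$ is therefore an isolated zero of
$$\|\nabla_\theta F\|^2=\|\nabla_{\theta_S}F\|^2+\sum_{j\notin S}u_j^4(\partial_{u_j}F)^2.$$
Near $\bar\zeta$ we have $\|\dot\theta\|\ge\|\dot\zeta\|$. So each crossing of a given small spherical shell around $\bar\zeta$ changes $F$ by at least a fixed amount. Only finitely many crossings can occur, and hence the whole trajectory converges to $\bar\zeta$.

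Up to a change of time, the trajectory is an orbit of one of the smooth fields
$$\pm\big(\nabla_{\theta_S}F,\ (u_j^4\,\partial_{u_j}F)_{j\notin S}\big).$$
The linearization at $\bar\zeta$ is block triangular, with diagonal blocks $\pm\nabla^2F_S(\bar\theta)$ and $0$. It has a positive eigenvalue, so the trajectory eventually lies in a null set that depends only on $X$, $Y$ and the sign. There are finitely many such sets. Their preimages under the integer-time flow maps are null, because these maps are locally bi-Lipschitz. $\square$

### C. Rate of convergence

From here on I use phase variables. The next lemma applies to $Q^2$ and to each $J_j$.

**Lemma 4.** *Let $p\not\equiv0$ be a real trigonometric polynomial which, in each variable separately, has the form $a_0+a_1\cos2\omega_j+a_2\sin2\omega_j$. Then for $\rho>0$,*
$$\operatorname{vol}\{|p|\le\rho\max|p|\}\le2^m\rho^{1/4}.$$

*Proof.* First let $m=1$. If $p$ is not constant, factoring a quadratic polynomial gives
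$$|p(\omega)|=a\prod_{k=1}^2|e^{2i\omega}-r_ke^{2i\alpha_k}|,\qquad a>0,\quad r_k\ge0.$$
The square of the $k$-th factor is $(1-r_k)^2+4r_k\sin^2(\omega-\alpha_k)$. So the factor lies between $(1+r_k)|\sin(\omega-\alpha_k)|$ and $1+r_k$, and
$$|p(\omega)|\ge\max|p|\cdot|\sin(\omega-\alpha_1)\sin(\omega-\alpha_2)|.$$
Since $\sin\omega\ge2\omega/\pi$ on $[0,\pi/2]$, we have $\mathrm E|\sin\omega|^{-1/2}\le2$. Cauchy–Schwarz then gives $\mathrm E|p|^{-1/4}\le2(\max|p|)^{-1/4}$. This also holds for constant $p$.

For general $m$, let $\omega^*$ maximize $|p|$. Integrate over one coordinate at a time, each time bounding the one-variable maximum from below by the value at $\omega_j^*$. This gives $\mathrm E|p|^{-1/4}\le2^m|p(\omega^*)|^{-1/4}$. Markov's inequality completes the proof. $\square$

**Theorem 3 (Restated).** *The bounds (2) hold outside a set of initial designs of volume at most $2^{-m}+2^{15m}\Lambda^2\kappa^{-2}\operatorname{vol}(Z_\kappa)$.*

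*Proof.* Scale $P$ and $Q$ so that $\max|Q|=1$ and $\max|P|=\Lambda-1$. On these two functions, $\partial_j$ acts as the shift of $\omega_j$ by $\pi/2$. So all their partial derivatives obey the same bounds, and $|\partial_iJ_j|\le4(\Lambda-1)$. The identity
$$Q^2\partial_i\partial_jF=\partial_iJ_j-2Q\,\partial_iQ\,\partial_jF$$
then gives
$$Q^2\|\nabla^2F\|\le4m\Lambda\quad\text{on }Z_\kappa. \tag{6}$$
Thus, on $Z_\kappa$, the conserved weight cancels the singularity of the Hessian near the poles.

Let $\Phi_t$ be the local flow of $V/Q^2=-\operatorname{sgn}(PQ)\nabla F$ on $U$. It has the same orbits as the gradient flow, and by Lemma 1 it preserves the measure $Q^2\,d\omega$. Put $\rho=2^{-8m}$. Let $\mathcal B$ be the set of $\omega\in U\setminus Z_\kappa$ with $Q(\omega)^2>\rho$ whose forward orbit meets $\{\|\nabla F\|\le\kappa\}$. Let $\tau(\omega)$ be the first meeting time.

Before that time, $|P/Q|$ decreases at rate $\|\nabla F\|^2\ge\kappa^2$, from an initial value of at most $\Lambda\rho^{-1/2}$. Hence
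$$\tau(\omega)\le T:=\Lambda\rho^{-1/2}\kappa^{-2}.$$
On the way, $\|\nabla F\|$ falls from $2\kappa$ to $\kappa$ inside $Z_\kappa$. Since $|\frac d{dt}\log\|\nabla F\||\le\|\nabla^2F\|$,
$$\log2\le\int_0^{\tau(\omega)}\big(\mathbf 1_{Z_\kappa}\|\nabla^2F\|\big)(\Phi_t\omega)\,dt.$$
Integrate over $\mathcal B$ against $Q^2\,d\omega$, and change variables by the injective map $\Phi_t$ at each fixed $t\le T$. Together with (6), this gives
$$\rho\log2\cdot\operatorname{vol}(\mathcal B)\le T\int_{Z_\kappa}Q^2\|\nabla^2F\|\,d\omega\le4m\Lambda T\operatorname{vol}(Z_\kappa).$$
Therefore
$$\operatorname{vol}(\mathcal B\cup Z_\kappa)\le7m\,2^{12m}\Lambda^2\kappa^{-2}\operatorname{vol}(Z_\kappa)\le2^{15m}\Lambda^2\kappa^{-2}\operatorname{vol}(Z_\kappa).$$
By Lemma 4, the set $\{Q^2\le\rho\}$ has volume at most $2^{-m}$.

For every other initial design in $U$, we have $\|\nabla F\|>\kappa$ along the whole trajectory. Almost every such trajectory exists for all time by Theorem 1, and (4) holds on it with $a=\kappa$. Finally, (1) bounds the initial value of $C-f^*$ by $L\Lambda^2/\rho$. This proves (2). $\square$

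**Proposition 1 (Restated).** *In Problem 1, with probability at least $1-3\cdot2^{-n}$, we have $C(\omega(t))-f^*\le L(4R)^{4n}\exp(-2\mu(8R)^{-48}t)$ for all $t\geq 0$.*

*Proof.* Let $\Omega=\operatorname{diag}(\omega)$, and put
$$M=A\cos\Omega+\sin\Omega,\qquad M'=A^{\mathrm T}\cos\Omega+\sin\Omega.$$
Both matrices have determinant $Q$ and norm at most $R$. With $\xi=M^{-1}b$ and $\xi'=M'^{-1}c$, the fields are $x=(\cos\Omega)\xi$ and $y=(\cos\Omega)\xi'$. Since $d\theta_j/d\omega_j=\cos^{-2}\omega_j$,
$$\nabla_\omega F=-\xi\odot\xi'.$$

Fix $\omega$ with $Q\ne0$. The Gaussian vector $(\xi,\xi')$ has covariance at least $R^{-4}I_{2n}$. In distribution, it is therefore the sum of a vector with independent $\mathcal N(0,R^{-4})$ entries and an independent remainder. Condition on the remainder. The events $|\xi_j\xi_j'|\le2\kappa$ are then independent. Each requires one of its two factors to be at most $\sqrt{2\kappa}$ in magnitude, so each has probability at most $3R^2\sqrt\kappa$. By Fubini's theorem,
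$$\mathrm E\operatorname{vol}(Z_\kappa)\le(3R^2\sqrt\kappa)^n.$$

By Gaussian concentration, $\|b\|,\|c\|\le R+3\sqrt n\le R^{n/2}$, except with probability $2e^{-2n}$. Also $P=c^{\mathrm T}\cos\Omega\,\operatorname{adj}(M)b-s^*Q$, and $Q=1$ when all phases equal $\pi/2$. When the norm bounds hold, it follows that
$$\Lambda\le1+R+\|b\|\|c\|R^{n-1}\le R^{2n}.$$

Apply Theorem 3 with $\kappa=(8R)^{-24}$. Since $n\ge8$, we have $\kappa^{-2}\le\kappa^{-n/4}$. The total failure probability is thus at most
$$2e^{-2n}+2^{-n}+(3\cdot2^{15}R^6\kappa^{1/4})^n=2e^{-2n}+2^{-n}+(3/8)^n\le3\cdot2^{-n}.$$
Outside the failure event, (2) gives the claim. $\square$

### D. Worst-case analysis of rounded gradient descent

A run of Algorithm 1 stays on the finite grid $\mathcal G=\omega+h\mathbb Z^m\subset\mathbb T^m$ until it returns. For almost every $\omega$, none of $P$, $Q$, $J$ vanishes at any point of this grid, so the run cannot fail. Fix such a grid, and put $w=\|J\|_1$. By (3), coordinate $j$ is selected with probability $|J_j|/w$.

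Consider a coordinate circle in direction $j$ on which the constant $J_j$ is nonzero. On this circle, $(P,Q)$ is the image of $(\cos\omega_j,\sin\omega_j)$ under a matrix of determinant $\pm J_j$. So $P/Q$ maps the circle bijectively onto $\mathbb R\cup\{\infty\}$, with a derivative of constant sign. The circle therefore contains exactly one optimal design and one pole, and motion in the descent direction meets the optimal design first. It follows that every step lowers the cost and that no step crosses a pole.

Let $\mathcal K$ be the substochastic matrix on $\mathcal G$ that describes the steps which do not return. A run started at $\omega$ is unfinished after $T$ steps with probability $(\mathcal K^T\mathbf 1)(\omega)$.

I use Berger's power inequality [16] in the following form. If an operator on a complex Hilbert space satisfies $|\langle v,\mathcal Kv\rangle|\le\lambda\|v\|^2$ for all $v$, then $\|\mathcal K^T\|\le2\lambda^T$ for all integers $T\geq1$.

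**Lemma 5.** *On $\ell^2(\mathcal G,w)$, we have $\|\mathcal K^T\|\le2\lambda^T$, where $\lambda=\cos\frac\pi{N+1}$.*

*Proof.* In $\langle v,\mathcal Kv\rangle_w$, a step in direction $j$ carries the weight $w\cdot|J_j|/w=|J_j|$. By Lemma 1, this weight is constant along the circle on which the step is taken.

Cut such a circle at its optimal design, and let $v_1,\dots,v_N$ be the values of $v$ at its grid points, in order. A non-returning step joins consecutive points. Each consecutive pair is used in at most one direction, because the cost decreases. So the contribution of this circle has magnitude at most
$$|J_j|\sum_{k=1}^{N-1}|v_k||v_{k+1}|\le\lambda\,|J_j|\sum_{k=1}^N|v_k|^2.$$
Here I used that the adjacency matrix of a path on $N$ vertices has largest eigenvalue $2\lambda$.

Each grid point lies on one circle in each direction. Summing over all circles therefore gives $|\langle v,\mathcal Kv\rangle_w|\le\lambda\sum_{\mathcal G}w|v|^2$, and the power inequality applies. $\square$

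**Theorem 4 (Restated).** *Algorithm 1 almost surely descends without failing or crossing a pole. If $T\ge(N+1)^2(m+\log(1/\delta))$, it returns an optimal design within $T$ steps with probability at least $1-\delta$.*

*Proof.* Only the step count remains to be shown. Let $J_{\max}=\max_j\max_{\mathbb T^m}|J_j|$. Apply Lemma 5 to the constant function and average over grids:
$$\int w\,(\mathcal K^T\mathbf 1)^2\,d\omega\le4\lambda^{2T}\int w\,d\omega\le4\lambda^{2T}mJ_{\max}.$$
Lemma 4, applied to a component that attains $J_{\max}$, shows that $w>\rho J_{\max}$ outside a set of volume at most $2^m\rho^{1/4}$. By Cauchy–Schwarz, the probability that the run is unfinished is
$$\int\mathcal K^T\mathbf 1\,d\omega\le2^m\rho^{1/4}+2\lambda^T\sqrt{m/\rho}.$$
Choose $\rho=(\delta/2^{m+1})^4$, so that the first term is $\delta/2$. Since $16\sqrt m\,4^m\le64^m$, the second term is at most $\delta/2$ provided that $\lambda^T\le\delta^364^{-m}$. This holds, because $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$ gives $\lambda^T\le(\delta e^{-m})^{\pi^2/2}$, and $\pi^2/2>\log64>3$. $\square$

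### E. Traps for two-site parameters

**Proposition 2 (Restated).** *With $n=4$, $m=2$ and two sites per parameter, a nondegenerate non-global local minimum occurs for an open set of $(A,b,c)$.*

*Proof.* Let $A_0=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, $b_0=(1,0)^{\mathrm T}$ and $c_0=(1,3/4)^{\mathrm T}$. Then
$$q(t):=c_0^{\mathrm T}(A_0+tI_2)^{-1}b_0=\frac{t+3/4}{1+t^2}=-\frac14+\frac{(t+2)^2}{4(1+t^2)}.$$
Take $s^*=1/2$, $B\theta=(\theta_1,\theta_1,\theta_2,\theta_2)^{\mathrm T}$, and
$$A=\begin{pmatrix}A_0&0\\-b_0c_0^{\mathrm T}&A_0\end{pmatrix},\qquad b=\begin{pmatrix}b_0\\0\end{pmatrix},\qquad c=\begin{pmatrix}0\\c_0\end{pmatrix}.$$
The overlap is $F=q(\theta_1)q(\theta_2)$. It has a nondegenerate local maximum at $(-2,-2)$, of value $1/16<s^*$. For $f(s)=(s-s^*)^2$, this point is a nondegenerate local minimum of $C$. It is not global, since $F(1/2,1/2)=1$ and so $F=s^*$ somewhere on the segment between the two points. Both facts persist under small perturbations. $\square$

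## V. Conclusion and open problems

For single-site problems, the global convergence of gradient descent follows from the algebraic form of the constraint. The flow conserves a volume, which keeps almost every trajectory from ending at a saddle or a pole. The only remaining obstruction is the divergence of the parameters, and phase variables remove it. Theorems 1, 3 and 4 use only that $P$ and $Q$ are affine in each parameter. They therefore also hold for any linear functional of $(A+\sum_j\theta_ju_jv_j^{\mathrm T})^{-1}$.

These results do not contain those of Ref. [4], which allow more general selection matrices and count the steps of unrounded gradient descent. Proposition 1 bounds the continuous time of the flow. A polynomial step count for the unrounded algorithm would also need quantitative control of how closely the trajectory approaches the poles, which I have not proved.

Two further questions remain. The bound of Theorem 4 is quadratic in $N$, so it does not decide whether exact gradient trajectories from a random start have polynomial length for every instance. It is also open whether Theorem 2 holds for every $b$ and $c$, including point sources.

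## References

[1] S. Molesky et al., *Inverse design in nanophotonics*, Nat. Photonics 12, 659 (2018).

[2] G. Angeris, J. Vučković and S. Boyd, *Heuristic methods and performance bounds for photonic design*, arXiv:2011.08002.

[3] S. Gertler, Z. Kuang, C. Christie and O. D. Miller, *Many physical design problems are sparse QCQPs*, arXiv:2303.17691.

[4] R. Trivedi, *Gradient descent globally solves average-case non-resonant physical design problems*, arXiv:2111.02978.

[5] J. A. McGinnis, X. Li and Y. Mori, *Coercivity and local convergence of physical learning in linear circuits*, arXiv:2606.15443.

[6] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, *Gradient descent only converges to minimizers*, COLT (2016).

[7] E. M. Achour, U. L. Hryniewicz and M. Westdickenberg, *Avoidance of non-strict saddle points by blow-up*, arXiv:2511.23268.

[8] S. S. Du et al., *Gradient descent can take exponential time to escape saddle points*, arXiv:1705.10412.

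[9] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, *How to escape saddle points efficiently*, ICML (2017).

[10] H. W. Bode, *Network Analysis and Feedback Amplifier Design* (Van Nostrand, 1945).

[11] T. Laurent and J. von Brecht, *The multilinear structure of ReLU networks*, ICML (2018).

[12] K. Berndl, D. Dürr, S. Goldstein, G. Peruzzi and N. Zanghì, *On the global existence of Bohmian mechanics*, Commun. Math. Phys. 173, 647 (1995).

[13] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms*, J. ACM 51, 385 (2004).

[14] D. Alistarh et al., *QSGD: Communication-efficient SGD via gradient quantization and encoding*, NeurIPS (2017).

[15] M. Shub, *Global Stability of Dynamical Systems* (Springer, 1987).

[16] C. Pearcy, *An elementary proof of the power inequality for the numerical radius*, Michigan Math. J. 13, 289 (1966).
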